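# A Short Proof, with a Correction for Nonlinear Loops, of the Sung–Patil–Safonov Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frozen-time theorem of Sung, Patil, and Safonov bounds the gain of a discrete-time feedback system, initially at rest, whose loop function may undergo large time-variations. A short self-contained proof is given, based on one loop identity and one telescoping sum. It yields the original statement and constants when the frozen loop functions are additive, in particular when they are linear. For general nonlinear loops the original statement is shown to be false. The same proof covers those loops once two factors are interchanged and one constant is replaced, and examples show that neither change can be omitted.

## I. Introduction

A time-varying feedback system is often analyzed by freezing its loop function at each instant and bounding the error that this causes. Desoer [2] did so for slowly varying stable matrices, and Solo [3] allowed the frozen matrices to be unstable at times. Zames and Wang [4] treated linear loops with memory by comparing norms with two different exponential weights. Related $\ell_\infty$ results for slowly varying linear systems are due to Dahleh and Dahleh [5].

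Sung, Patil, and Safonov [1, Theorem 1] replaced the bound on the worst-case variation rate by a product condition over blocks of time, which permits occasional large variations. Their theorem is stated for arbitrary causal nonlinear loops, and we know of no other proof of it. Their argument, however, applies superposition to the frozen closed loop. The statement itself fails as a result: Example 1 below satisfies all of its hypotheses and has an unbounded impulse response.

The printed statement therefore cannot be proved in full generality. We instead give one short argument that proves:

1. the printed statement, with its constants, when the frozen loop functions are additive, which is exactly when superposition holds;
2. a corrected statement for all causal nonlinear loops.

In both cases the system starts at rest, as in the proof in [1], and the input operator may be any causal nonlinear operator of finite gain.

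Section II fixes notation and Section III states the problem. Section IV contains the results, which Section V compares with [1]. Section VI gives two counterexamples and Section VII concludes. The theorem is proved in Appendix A, without using any cited result.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and $0\cdot\infty=0$.

**Definition 1** (*Signals*). A signal is a vector-valued function on $\mathbb Z$ that vanishes at all sufficiently negative times. The shift is $(\mathcal Tx)(t)=x(t-1)$, and $x^t=\mathcal T^{-t}x$ is $x$ with time $t$ moved to the origin. For $\sigma\ge1$, let
$$\|x\|_{\sigma\infty,t}=\sup_{k\ge0}\sigma^{-k}|x(t-k)|=\max\{|x(t)|,\ \sigma^{-1}\|x\|_{\sigma\infty,t-1}\}.\tag{1}$$
The subscript $\sigma$ is omitted when $\sigma=1$.

**Definition 2** (*Systems*). A system is a causal map $H$ between signals with $H0=0$. It is *additive* if $H(v+v')=Hv+Hv'$ for all $v,v'$. Its gain $\|H\|_{\infty,t}$ is the least $\gamma\in[0,\infty]$ such that $\|Hv\|_{\infty,t}\le\gamma\|v\|_{\infty,t}$ for all $v$. We put $\|H\|_\infty=\sup_t\|H\|_{\infty,t}$.

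**Definition 3** (*Snapshots and Frozen Extensions*). The snapshot $h_t$ of $H$ and the time-invariant frozen extension $H_t$ are defined by
$$(Hv)(t)=h_t(v^t),\qquad (H_tv)(\tau)=h_t(v^\tau).$$
We write $\nabla h_t=h_{t-1}-h_t$. The norm $\|h\|_{\sigma\infty}$ of a snapshot, or of a difference of snapshots, is the least $\gamma\in[0,\infty]$ such that $|h(v)|\le\gamma\|v\|_{\sigma\infty,0}$ for all $v$.

**Remark 1.** Snapshots are compared after aligning their time origins, so a time-invariant system has a single snapshot. This alignment is implicit in [1], whose Lemma 3 and Remarks 5 and 13 depend on it. Initial rest enters [1, Appendix C] through the choice of a time at which the norm of $x$ is zero.

## III. Problem Formulation

Let $F$ and $G$ be systems with $\|F\|_\infty<\infty$. The feedback system $\Sigma:u\mapsto x$ is
$$x=Fu+G\mathcal Tx.\tag{2}$$
Because of the delay, (2) has a unique solution, obtained by recursion, and $\Sigma$ is causal. For the same reason the frozen closed-loop systems
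$$S_t=(I-G_t\mathcal T)^{-1},\qquad L_t=G_t\mathcal TS_t=S_t-I\tag{3}$$
are well defined. Both are time-invariant, and their snapshots are denoted by $s_t$ and $l_t$.

Let $\{t_i\}_{i\in\mathbb Z}$ be a strictly increasing sequence of integers with $\bar t=\sup_i(t_i-t_{i-1})<\infty$. Repeated terms, which [1] allows, only add empty blocks.

**Problem 1.** Bound the gain of $\Sigma$ using the frozen systems and the variation of $G$ over the blocks $(t_{i-1},t_i]$.

## IV. Main Results

**Theorem 1.** *In the setting of Section III, let $1\le\sigma<\sigma_0$ and $\rho>0$. Define*
$$\kappa_t=\sup_{k\ge1}\Big(\frac{\sigma}{\sigma_0}\Big)^k\sum_{q=t-k+1}^{t}\|\nabla g_q\|_{\sigma\infty},\tag{4}$$
$$\psi(t)=\max\big\{\sigma^{-1},\ \min\{\|l_t\|_{\sigma_0\infty}\kappa_t,\ \|g_t\|_{\sigma\infty}\}\big\},\tag{5}$$
$$a_t=\begin{cases}1,&\text{if }\|g_t\|_{\sigma\infty}\le\psi(t),\\ \|s_t\|_\infty,&\text{otherwise, if }G_t\text{ is additive},\\ 1+\|l_t\|_{\sigma_0\infty},&\text{in the remaining case},\end{cases}\tag{6}$$
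$$\beta=\bar t\,\|F\|_\infty\sup_i\max_{t_{i-1}<t\le t_i}a_t\rho^{t_i-t}.\tag{7}$$
*Suppose that $\beta<\infty$ and*
$$\prod_{j=t+1}^{t_i}\psi(j)\le\rho^{t_i-t}\qquad\text{for all }i\text{ and }t_{i-1}\le t<t_i.\tag{8}$$
*Then, for every $i$,*
$$\|x\|_{\sigma\infty,t_i}\le\rho^{t_i-t_{i-1}}\|x\|_{\sigma\infty,t_{i-1}}+\beta\|u\|_{\infty,t_i}.\tag{9}$$
*If in addition $\rho<1$, then for every $t\in\mathbb Z$,*
$$\|\Sigma\|_{\infty,t}\le c:=\frac{\sigma^{\bar t-1}\beta}{1-\rho}.\tag{10}$$

*Proof:* See Appendix A. ∎

The first corollary is [1, Theorem 1] for additive loops. It asks nothing further of $F$.

**Corollary 1.** *If every $G_t$ is additive, Theorem 1 holds with $l_t$ replaced by the snapshot $\tilde l_t$ of $S_tG_t\mathcal T$ and with $a_t$ replaced by $\|s_t\|_\infty$ for all $t$.*

*Proof:* An additive $G_t\mathcal T$ commutes with $I-G_t\mathcal T$, hence with $S_t$, so $\tilde l_t=l_t$. Also $\|s_t\|_\infty\ge1$, since $s_t(v)=v(0)$ when $v$ is supported at $0$. Thus the replacement can only increase $\beta$. ∎

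For nonlinear loops the original constant $\|s_t\|_\infty$ can be kept by using an incremental gain.

**Corollary 2.** *For arbitrary $G$, Theorem 1 holds with $a_t=\|s_t\|_\infty$ for all $t$ if $\|l_t\|_{\sigma_0\infty}$ in (5) is replaced by the Lipschitz constant of $l_t$ with respect to $\|\cdot\|_{\sigma_0\infty,0}$.*

*Proof:* Identity (12) of Appendix A gives $x(t)=s_t(w^t)+[l_t(w^t+e^t)-l_t(w^t)]$. Together with (11), this gives (13) when $\|g_t\|_{\sigma\infty}>\psi(t)$. In the other case use $\|s_t\|_\infty\ge1$. The rest of the proof is unchanged. ∎

The average-rate criterion [1, Corollary 3] takes the following form for nonlinear loops.

**Corollary 3.** *Let $\mu=\sigma_0/\sigma$ and $\sigma^{-1}\le\rho<1$. Suppose that $\|l_t\|_{\sigma_0\infty}\le\Lambda<\infty$ for all $t$, and that any $N$ consecutive values of $\|\nabla g_q\|_{\sigma\infty}$ have average at most $d<\infty$. If $\Lambda d\le\rho\,\mu^{1-N}\mathrm e\ln\mu$, then*
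$$\|\Sigma\|_\infty\le\frac{(1+\Lambda)\|F\|_\infty}{1-\rho}.$$

*Proof:* The sum in (4) is at most $(k+N-1)d$, and $y\mu^{-y}\le1/(\mathrm e\ln\mu)$ for $y\ge0$. Hence $\Lambda\kappa_t\le\rho$, and so $\psi(t)\le\rho$. By (3), $a_t\le1+\Lambda$. Apply Theorem 1 with $t_i=i$. ∎

## V. Comparison with [1]

Theorem 1 of [1] is Corollary 1 without the additivity assumption, with (10) asserted at the times $t_i$ for $\sigma^{-1}<\rho<1$. Its $c_{\sigma,\sigma_0}(G,t)$ is our $\kappa_t$.

The proof in [1, Appendix C] begins by distributing $S_t$ over a sum and writing $S_t=I+S_tG_t\mathcal T$. Now $S_t$ is additive exactly when its inverse is, that is, exactly when $G_t$ is. Corollary 1 therefore covers every loop for which those operator rules are valid. The standard identity that needs no additivity is $S_t=I+G_t\mathcal TS_t$, with the factors in the order used in (3).

The ideas of freezing the loop and using two weights come from [4]. The quantities (4) and (5), condition (8), and the plan of estimating the fading-memory norm one step at a time come from [1]. The argument is shortened in three places.

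1. In [1], the frozen inverse is expanded into three terms, and the last is estimated through Lemmas 1, 3, and 5 and Appendix A of that paper. Here no expansion is made. Both entries of the minimum in (5) bound the same vector, the feedback term in (12), and the freezing error is estimated in one line.
2. The two applications of the Grönwall–Bellman lemma are replaced by a telescoping sum, using the usual summation factor, and an invariant bound.
3. The printed $\beta$ is infinite as soon as one $\|s_t\|_\infty$ is infinite. Such loops, and the gain at all times, are treated in [1, Corollary 2] by a second proof with different constants. Here the first line of (6) admits unstable frozen loops, and the standard truncation argument gives (10) at all times.

## VI. Examples

Both examples have $F=I$ and $t_i=i$. They serve only to show that the corrections are needed.

**Example 1** (*The printed theorem is false*). Take $\sigma=2$, $\sigma_0=4$, $\rho=3/4$, and $0<\varepsilon\le1/300$. On $\mathbb R^2$ define
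$$r(p,q)=-2\operatorname{sgn}(p)\min\{|p|,\ q_+/\varepsilon\},\qquad d_t=(1,(-1)^t\varepsilon),$$
and let $(Gx)(t)=r(x(t))\,d_t$. This loop function is memoryless and Lipschitz. We have $r(p,q)=-2\theta p$ for some $\theta\in[0,1]$, where $\theta=0$ if $q\le0$. Hence $\|\nabla g_t\|_{\sigma\infty}\le4\varepsilon$, and
$$\kappa_t\le4\varepsilon\max_{k\ge1}k2^{-k}=2\varepsilon.$$
The isometry $(p,q)\mapsto(-p,q)$ conjugates the two frozen loops, so it suffices to compute the frozen gains for even $t$. Write $d=(1,\varepsilon)$.

*The gain of $s_t$.* We have $S_tv=v+zd$ for a scalar signal $z$ satisfying
$$z(\tau+1)=-2\theta_\tau\big(v_1(\tau)+z(\tau)\big),\qquad\theta_\tau\in[0,1].$$
Here $\theta_\tau=0$ unless $v_2(\tau)+\varepsilon z(\tau)>0$. Consequently $z(\tau+1)\le B|v(\tau)|$ for all $\tau$, with $B=2+2/\varepsilon$. Substituting this bound back gives $z(\tau+1)\ge-2|v(\tau)|-2B|v(\tau-1)|$. Thus $\|s_t\|_\infty\le1+2(1+B)|d|<\infty$.

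*The gain of $\tilde l_t$.* The signal $y=S_tG_t\mathcal Tv$ solves $y=G_t\mathcal Tv+G_t\mathcal Ty$. So $y=zd$ for a scalar signal $z$. Since $r(\zeta d)=-2\zeta_+$ for real $\zeta$,
$$z(\tau)=r(v(\tau-1))-2z(\tau-1)_+.$$
It follows that $z(\tau)_+\le2|v(\tau-1)|$, and then that $|z(\tau)|\le2|v(\tau-1)|+4|v(\tau-2)|$. Therefore $\|\tilde l_t\|_{\sigma_0\infty}\le(2\cdot4+4\cdot16)|d|\le73$.

These bounds give $\|\tilde l_t\|_{\sigma_0\infty}\kappa_t\le146\varepsilon<1/2$, so the function $\psi$ of [1] is identically $1/2$. All hypotheses of [1, Theorem 1] hold, and it asserts the finite gain bound $4\sup_t\|s_t\|_\infty$.

Now apply the impulse $u(0)=d_0$, with $u=0$ at all other times. The vector $(-2)^td_t$ equals $((-2)^t,2^t\varepsilon)$, and $r$ takes the value $(-2)^{t+1}$ there. By induction,
$$x(t)=(-2)^td_t\qquad(t\ge0),$$
which is unbounded. Thus no finite constant can rescue the theorem with $\tilde l_t$ in place of $l_t$.

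**Example 2** (*Interchanging the factors is not enough for (9)*). Take $\sigma=\rho=1$, $\sigma_0=2$, and $K=144$. Let $\delta_t=0$ for $t\le1$ and $\delta_t=3$ for $t\ge K+1$, with linear interpolation in between. On $\mathbb R^3$ define $G$ by
$$(G\mathcal Tx)(t)=\Big(0,\ \ \delta_tx_1(t-1),\ \ 3\min\big\{3|x_1(t-1)|,\ |x_2(t-K)-\delta_tx_1(t-K-1)|\big\}\Big).$$
Then $\|\nabla g_t\|_\infty\le12/K$, so $\kappa_t\le6/K=1/24$. Solving the frozen loop one coordinate at a time gives
$$l_t(v)=\Big(0,\ \ \delta_tv_1(-1),\ \ 3\min\{3|v_1(-1)|,\ |v_2(-K)|\}\Big).$$
Hence $\|l_t\|_{\sigma_0\infty}\le2(3+9)=24$ and $\|s_t\|_\infty\le1+3+3=7$. So $\psi\equiv1$ in (5), and (8) holds.

Let $u(0)=u(K)=(1,0,0)$, with $u=0$ at all other times. Then $x=u$ up to time $K$, while $x_3(K+1)=9$. With $a_t=\|s_t\|_\infty$, inequality (9) at time $K+1$ would imply $9\le1+7$. The printed constant therefore cannot be kept in (9) for general nonlinear loops.

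## VII. Conclusion

For systems initially at rest, the block estimate and gain bound of [1] follow from one loop identity and one telescoping sum. They hold as printed for additive frozen loops and fail for general nonlinear ones. For the latter they hold with the closed-loop map $G_t\mathcal T(I-G_t\mathcal T)^{-1}$, using either the constant (6) or an incremental gain.

## Appendix A: Proof of Theorem 1

Put $w=Fu$ and $m(t)=\|x\|_{\sigma\infty,t}$.

*One step.* Fix $t$ and let $e=G\mathcal Tx-G_t\mathcal Tx$, so that $e(\tau)=(g_\tau-g_t)(x^{\tau-1})$. Then $e(t)=0$. For $k\ge1$, (1) gives $m(t-1-k)\le\sigma^km(t-1)$, so by the triangle inequality and (4),
$$\sigma_0^{-k}|e(t-k)|\le(\sigma/\sigma_0)^k\,\|g_{t-k}-g_t\|_{\sigma\infty}\,m(t-1)\le\kappa_t\,m(t-1).\tag{11}$$
That is, $\|e\|_{\sigma_0\infty,t}\le\kappa_tm(t-1)$. By (2), $x=S_t(w+e)$, so the feedback term has two expressions:
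$$x(t)-w(t)=g_t(x^{t-1})=l_t(w^t+e^t).\tag{12}$$
It follows that
$$|x(t)|\le a_t\|w\|_{\infty,t}+\psi(t)\,m(t-1).\tag{13}$$
Indeed, if $\|g_t\|_{\sigma\infty}\le\psi(t)$, use the first expression. Otherwise $\|l_t\|_{\sigma_0\infty}\kappa_t\le\psi(t)$ by (5), and we use the second together with (11):

- for additive $G_t$, it reads $x(t)=s_t(w^t)+l_t(e^t)$;
- for any $G_t$, it gives $|x(t)|\le|w(t)|+\|l_t\|_{\sigma_0\infty}\big(\|w\|_{\infty,t}+\|e\|_{\sigma_0\infty,t}\big)$.

*One block.* Since $\psi(t)\ge\sigma^{-1}$, (1) shows that (13) also holds with $m(t)$ on the left. For $t_{i-1}<t\le t_i$, multiply it by $p(t)=\prod_{j=t+1}^{t_i}\psi(j)$, where $p(t_i)=1$. By (8) and (7),
$$p(t)m(t)-p(t-1)m(t-1)\le\rho^{t_i-t}a_t\|F\|_\infty\|u\|_{\infty,t_i}\le\frac{\beta}{\bar t}\,\|u\|_{\infty,t_i}.$$
Sum these at most $\bar t$ inequalities and use $p(t_{i-1})\le\rho^{t_i-t_{i-1}}$. This gives (9).

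*The gain.* Let $\rho<1$ and fix $t$. By causality we may set $u=0$ after time $t$, so that $|u|\le U:=\|u\|_{\infty,t}$ everywhere. Put $M=\beta U/(1-\rho)$. We have $m(t_i)=0$ for all sufficiently negative $i$. By (9), $m(t_{i-1})\le M$ implies $m(t_i)\le\rho M+\beta U=M$, so $m(t_i)\le M$ for all $i$. Every time $\tau$ lies in some block $(t_{i-1},t_i]$, and then
$$|x(\tau)|\le\sigma^{t_i-\tau}m(t_i)\le\sigma^{\bar t-1}M=cU.$$
This is (10). ∎

## References

[1] Y.-C. Sung, S. V. Patil, and M. G. Safonov, "Robustness of uncertain switching nonlinear feedback systems against large time-variation," arXiv:2003.00184, 2020. All statements about [1] refer to this version.

[2] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electronics Letters*, vol. 6, pp. 339–340, 1970.

[3] V. Solo, "On the stability of slowly time-varying linear systems," *Mathematics of Control, Signals, and Systems*, vol. 7, pp. 331–350, 1994.

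[4] G. Zames and L. Y. Wang, "Local-global double algebras for slow $H^\infty$ adaptation: Part I—Inversion and stability," *IEEE Transactions on Automatic Control*, vol. 36, pp. 130–142, 1991.

[5] M. Dahleh and M. A. Dahleh, "On slowly time-varying systems," *Automatica*, vol. 27, pp. 201–205, 1991.
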